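\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\OO}{\mathcal O}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Exponential stabilization by two or more unbounded collocated feedbacks: an exact spectral criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a skew-adjoint operator with compact resolvent on a complex Hilbert space. For each $r\ge2$ we determine exactly when some possibly unbounded $B$ with $r$ inputs makes $\dot z=Az-BB^*z$ exponentially stable. The frequencies of $A$ must satisfy the gap condition that characterizes exact observability by $r$ sensors, and an explicit edge condition that does not depend on $r$. No bound on the transfer function is assumed. Hence the least number of dampers is either infinite or equal to the least number of sensors, except that a system observable with one sensor may need two dampers. For finite dimensional midpoint schemes whose damping and numerical viscosity have total rank at most $r$, uniform versions of the two conditions are necessary for uniform exponential decay. For even $r$ and under a CFL condition, they also guarantee that such a damping exists.
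\end{abstract}

\section{Introduction}

Let $X$ be a complex Hilbert space and let $A:D(A)\to X$ be skew-adjoint with compact resolvent. Fix an orthonormal basis $(\phi_j)$ with $A\phi_j=i\mu_j\phi_j$. The frequencies $\Lambda=(\mu_j)$ are listed in nondecreasing order, with multiplicity, and indexed by consecutive integers. Given $Y=\C^r$ and $B\in\mathfrak L(Y,D(A)')$, we look at the system
\begin{equation}\label{sys}
\dot z=Az-BB^*z,\qquad z(0)=z_0\in X,
\end{equation}
whose precise meaning is recalled in Section 2. We call $r$ the number of dampers. The energy $E(t)=\frac12\|z(t)\|^2$ is nonincreasing, and \eqref{sys} is exponentially stable if, for some $M_0,\nu>0$ and all $z_0$,
\begin{equation}\label{decay}
E(t)\le M_0e^{-\nu t}E(0),\qquad t\ge0 .
\end{equation}
When $\dim X=\infty$ this forces $B$ to be unbounded \cite{Gi}.

Balegh and Hajjej \cite{BH} study time discretizations of \eqref{sys}. They assume \eqref{decay}, together with a hypothesis of Ammari and Tucsnak \cite{AT}:
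\begin{itemize}
\item[(H)] the transfer function $B^*(\lambda I-A)^{-1}B$ is bounded on a line $\Re\lambda=\beta>0$.
\end{itemize}
Under (H), stability is equivalent to exact observability of the conservative system, and their strategy rests on this equivalence. Our aim is to answer the question underneath it. For which $A$, and with how many dampers, can \eqref{decay} hold at all, and how far does observability decide this?

Two conditions on the frequencies appear in the answer. The first is the gap condition
\begin{itemize}
\item[(G$_r$)] there is $\gamma>0$ such that $\mu_{j+r}-\mu_j\ge\gamma$ for all $j$.
\end{itemize}
It holds if and only if $A$ is exactly observable through an admissible observation with $r$ outputs (see \cite{JZ}). The second is the \emph{edge condition}
\begin{itemize}
\item[(E)] there is $K$ such that every interval $J$ containing no frequency satisfies
\[
\int_J\rho(x)\,dx\le K,\qquad\text{where}\quad\rho(x)=\sum_j\frac1{1+(x-\mu_j)^2}.
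\]
\end{itemize}
The interval $J$ may be unbounded. Condition (E) says that a long dense band of frequencies cannot stop abruptly. Our main result is the following.

\begin{teo}\label{main}
Let $\dim X=\infty$ and $r\ge2$. There exists $B\in\mathfrak L(\C^r,D(A)')$ for which \eqref{sys} is exponentially stable if and only if {\rm(G$_r$)} and {\rm(E)} hold. For $r=1$ these conditions are necessary but not sufficient.
\end{teo}

Let $m(A)$ be the least number of sensors giving exact observability, and $d(A)$ the least number of dampers giving exponential stability. Theorem \ref{main} says that
\[
d(A)=\begin{cases}
\infty&\text{if (E) fails},\\
m(A)&\text{if (E) holds and } m(A)\ge2,\\
1\text{ or }2&\text{if (E) holds and } m(A)=1 .
\end{cases}
\]
It is essential not to impose (H): in Section \ref{one} we give an operator with $d(A)=2$ for which no stabilizing $B$ with finitely many inputs satisfies it.

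The same conditions govern discrete systems. Let $A=A_{\Delta t}$, $0<\Delta t\le1$, be skew-adjoint operators on finite dimensional complex Hilbert spaces, obtained for instance by space discretization or by filtering. As in \cite{EZ,BH}, we follow a midpoint step by a viscous step, but we allow any viscosity operator $V=V^*\ge0$:
\begin{equation}\label{scheme}
\frac{\tilde z^{k+1}-z^k}{\Delta t}=(A-BB^*)\frac{z^k+\tilde z^{k+1}}2,\qquad
\frac{z^{k+1}-\tilde z^{k+1}}{\Delta t}=-Vz^{k+1}.
\end{equation}
Both $B$ and $V$ may depend on $\Delta t$. The scheme is uniformly exponentially stable if
\begin{equation}\label{ddecay}
\|z^k\|^2\le M_0e^{-\nu k\Delta t}\|z^0\|^2
\end{equation}
with $M_0,\nu>0$ independent of $\Delta t$.

\begin{teo}\label{disc}
Fix $r\ge1$ and a family $(A_{\Delta t})$ as above.
\begin{itemize}
\item[(a)] If \eqref{ddecay} holds for some $B,V$ with $\rank B+\rank V\le r$, then $A_{\Delta t}$ satisfies {\rm(G$_r$)} and {\rm(E)} with $\gamma,K$ independent of $\Delta t$.
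\item[(b)] Suppose that {\rm(G$_r$)} and {\rm(E)} hold uniformly, that $r$ is even and that $\Delta t\|A_{\Delta t}\|$ is bounded. Then \eqref{ddecay} holds with $V=0$ for some $B$ of rank at most $r$.
\end{itemize}
\end{teo}

In particular the filtered string, although uniformly observable, cannot be uniformly stabilized by a bounded number of dampers (Section \ref{string}).

The proofs start from the classical link between contraction semigroups and inner functions \cite{NF}. Stabilizing $A$ with $r$ dampers amounts to finding an $r\times r$ inner function with bounded derivative that has the eigenvalue $1$ exactly at the frequencies. Necessity follows by counting zeros. Sufficiency is the main work. For $r=2$ we first solve the problem with zeros of fractional multiplicity. We then average over the ways of rounding these multiplicities, and Jensen's inequality gives a lower bound for the average. A third damper is added by a choice of random signs, and direct sums give every $r\ge2$.

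The scalar version of this problem goes back to de Branges \cite{dB}, who stated that every separated real sequence is a level set of a meromorphic inner function with bounded derivative. This is true when the gaps are bounded above \cite{MP}. Baranov observed that it fails for $\mathbb N$, and for long clusters followed by long gaps. Rupam \cite{Ru} presents and extends his argument and gives sufficient conditions for regularly growing gaps. That is the closest earlier work known to us, and our proof of necessity is a matrix form of Baranov's idea. On the control side, the equivalence of stability and observability under (H) or well-posedness is due to \cite{AT,GL,CW}, and the loss of uniform decay under discretization to \cite{BIW}. Rounding a measure to unit masses is a standard device in the theory of entire functions \cite{LM}. The matrix completion in Lemma \ref{two} is Darlington synthesis \cite{DH}.

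Section 2 contains the background. Section 3 proves necessity and constructs the scalar function on which sufficiency rests. The theorems are proved in Section 4, and Section 5 gives applications. The letters $c,C$ denote positive constants whose values vary.

\section{Background and preliminaries}

We write $\zeta=x+is$, $\C^+=\{s>0\}$ and $P_s(x)=s/(\pi(x^2+s^2))$. The number of frequencies in an interval $J$ is $n(J)$. Standard facts on inner and outer functions are in \cite{Ga}.

\subsection{The closed loop system}

Put $b_j=B^*\phi_j\in Y$. The assumption on $B$ means that $\sum|b_j|^2/(1+\mu_j^2)<\infty$. Fix a Hermitian matrix $F_0$ and set
\begin{equation}\label{F}
F(\zeta)=F_0+\sum_j\Big(\frac1{\mu_j-\zeta}-\frac{\mu_j}{1+\mu_j^2}\Big)b_jb_j^* .
\end{equation}
If $z=\sum z_j\phi_j\in X$ and $u\in Y$ satisfy $Az+Bu\in X$, the output is the convergent series
\[
y=iF_0u+\sum_j\Big(z_j-\frac{i\mu_j\langle u,b_j\rangle}{1+\mu_j^2}\Big)b_j .
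\]
Term by term one checks that
\begin{equation}\label{power}
\Re\langle Az+Bu,z\rangle=\Re\langle u,y\rangle ,
\end{equation}
and that, for $f\in X$ and $\zeta\notin\Lambda$,
\begin{equation}\label{out}
z=(i\zeta-A)^{-1}(f+Bu)\quad\Longrightarrow\quad y=B^*(i\zeta-A)^{-1}f+iF(\zeta)u .
\end{equation}
So $iF(\zeta)$ is the transfer function at $\lambda=i\zeta$.

System \eqref{sys} means $\dot z=A_Bz$, where $A_Bz=Az+Bu$ under the constraint $u=-y$. By \eqref{power} and \eqref{out}, $A_B$ is single valued and maximal dissipative, and its resolvent is compact. The matrix $F_0$ fixes the extension of $B^*$ beyond $D(A)$. The usual definitions, for bounded $B$ or for second order systems as in \cite{AT}, correspond to particular values of $F_0$. We shall see that stability does not depend on this choice.

Let $M=\sup_{x\in\R}\|(ix-A_B)^{-1}\|$. Exponential stability implies $M<\infty$. Conversely, by \cite[Theorem 1.3]{We}, maximal dissipativity gives
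\begin{equation}\label{wei}
\|e^{tA_B}\|\le e^{\pi/2-t/M}.
\end{equation}

The function $\Theta=(F-i)(F+i)^{-1}$ is inner in $\C^+$ and analytic across $\R$. On $\R\setminus\Lambda$,
\begin{equation}\label{der}
-i\Theta^*\Theta'=2(F-i)^{-1}F'(F+i)^{-1}\ge0 .
\end{equation}
We call $F$ \emph{minimal} if its residue at each frequency has rank equal to the multiplicity, that is, if $B^*$ is injective on each eigenspace.

\begin{lem}\label{crit}
If $M<\infty$, then $F$ is minimal and
\begin{equation}\label{T}
F'(x)\le T\,(I+F(x)^2),\qquad x\in\R\setminus\Lambda,
\end{equation}
with $T=M$. Conversely, if $F$ is minimal and satisfies \eqref{T}, then $M\le16T$.
\end{lem}

\begin{proof}
By \eqref{power}, $F$ is minimal exactly when $A_B$ has no imaginary eigenvalue. Suppose $M<\infty$ and let $z=(ix-A_B)^{-1}f$. Then
\[
u=-(I+iF(x))^{-1}B^*(ix-A)^{-1}f,\qquad |u|^2=\Re\langle f,z\rangle\le M\|f\|^2 .
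\]
The operator $B^*(ix-A)^{-1}$ times its adjoint is $F'(x)$, so \eqref{T} follows.

Now assume minimality and \eqref{T}. By \eqref{der}, $\|\Theta'\|\le2T$ on $\R$, hence in $\C^+$. Thus $\|\Theta(\zeta)^{-1}\|\le2$ for $0<s\le s_0=1/(4T)$. For such $\zeta$ and $f\in X$, solve \eqref{out} twice: let $(z,u)$ be the solution with $y=-u$, and $(z',u')$ the one with $y=u'$. Then $u=\Theta(\zeta)^{-1}u'$, and \eqref{power} gives
\[
|u'|^2\le\|f\|\|z'\|-s\|z'\|^2\le\frac{\|f\|^2}{4s},\qquad s\|z\|^2\le|u|^2+\|f\|\|z\| .
\]
Hence $\|(i\zeta-A_B)^{-1}\|\le2/|s|$ for $0<s\le s_0$. The same bound holds for $s<0$ by dissipativity. The function $(1-(\zeta-x)^2/s_0^2)(i\zeta-A_B)^{-1}$ is holomorphic on the disc $|\zeta-x|\le s_0$ and has norm at most $4/s_0$ on its boundary. The maximum principle gives $M\le16T$.
\end{proof}

Since $\langle(I+F^2)u,u\rangle=|(F+i)u|^2$, adding a Hermitian constant $S$ to $F$ preserves \eqref{T}, with $T$ replaced by $(1+\|S\|)^2T$.

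We also record an estimate for stable systems. If $x\notin\Lambda$ and $(ix-A)z=f+Bu$, with output $y$, then
\begin{equation}\label{hautus}
\|z\|\le C(\|f\|+|u|+|y|).
\end{equation}
Indeed, subtracting the closed loop solution with the same $f$ reduces this to the case $f=0$, which is \eqref{T}.

\subsection{Outer functions with a given argument}

Fix $R_0\ge1$. For a real function $v$ with $|v|\le1$, put
\[
\OO[v](\zeta)=\exp\int_\R\Big(\frac1{\zeta-t}+\frac t{t^2+R_0^2}\Big)v(t)\,dt,\qquad U_v=\log|\OO[v]| .
\]
This is an outer function with argument $-\pi P_s*v$, and $U_v(iR_0)=0$. It extends analytically, without zeros, across points where $v$ is real analytic. If $v+\one_{(\lambda,\infty)}$ is real analytic at $\lambda$, it has a simple pole there. Comparing kernels in $L^1$ gives, with absolute constants,
\begin{gather}
|\nabla U_v(x+is)|\le C/s,\label{O1}\\
U_v(x+is)-U_v(x+is')=\int_s^{s'}\frac{v(x-t)-v(x+t)}t\,dt+O(1),\qquad 0<s\le s'.\label{O2}
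\end{gather}
One may take $s=0$ in \eqref{O2} when $v$ is smooth near $x$.

\section{Frequencies and inner functions}

We first derive the two conditions from stability. We then use them to construct a scalar function, which will be a multiple of $\det(F+i)$ for a system with two dampers.

\subsection{Necessity of the two conditions}

For a bounded interval $J$ and $\beta>0$, let $\omega_J=P_\beta*\one_J$. Its superlevel sets are intervals, and
\begin{equation}\label{cake}
\sum_j\omega_J(\mu_j)=\int_0^1n(\{\omega_J>t\})\,dt,\qquad
\int_J\rho\le\pi\max(\beta,\beta^{-1})\sum_j\omega_J(\mu_j).
\end{equation}

\begin{lem}\label{nec}
Suppose $\dim Y\le r$ and $M<\infty$. Then $\mu_{j+r}-\mu_j\ge2/M$. Moreover, for $0<\beta\le1/M$ and every bounded interval $J$,
\begin{equation}\label{count}
\sum_j\omega_J(\mu_j)\le3r+2n(J).
\end{equation}
In particular {\rm(G$_r$)} and {\rm(E)} hold.
\end{lem}

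\begin{proof}
The span of $\phi_j,\dots,\phi_{j+r}$ contains a unit vector $z$ with $B^*z=0$. Taking $x=(\mu_j+\mu_{j+r})/2$ gives $1/M\le\|(ix-A_B)z\|\le(\mu_{j+r}-\mu_j)/2$.

Write $\det\Theta=e^{2\pi i\varphi}$ on $\R$. Off $\Lambda$ we have $\pi\varphi'=(\tr\arctan F)'$. The function $\tr\arctan F$ takes values in $(-r\pi/2,r\pi/2)$. By minimality, it drops at each frequency by $\pi$ times the multiplicity. So every bounded interval $I$ satisfies
\begin{equation}\label{wind}
\Big|\int_I\varphi'-n(I)\Big|\le r .
\end{equation}
If $x_k+is_k$ are the zeros of $\det\Theta$, then $\varphi'=a+\sum_kP_{s_k}(\cdot-x_k)$ with a constant $a\ge0$. By \eqref{out}, each $i(x_k+is_k)$ is an eigenvalue of $A_B$, so $s_k\ge\beta$. Since $P_{s+\beta}\le2P_s$ for $s\ge\beta$, we get $P_\beta*\varphi'\le2\varphi'$. Now \eqref{cake} and \eqref{wind} give
\[
\sum_j\omega_J(\mu_j)\le r+\int\omega_J\varphi'\le r+2\int_J\varphi'\le3r+2n(J).\qedhere
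\]
\end{proof}

\subsection{Construction of the determinant}

In this subsection we assume (E) and $\mu_{j+2}-\mu_j\ge2$. Constants depend only on $K$.

Let $\Lambda_2$ consist of the $\mu_j$ with $\mu_j-\mu_{j-1}<1$, and $\Lambda_1$ of the remaining frequencies. Points of $\Lambda_1$ are at least $1$ apart, and points of $\Lambda_2$ at least $2$ apart. Each $\lambda\in\Lambda_2$ forms a \emph{pair} with its predecessor $\lambda_-\in\Lambda_1$, possibly with $\lambda_-=\lambda$. A pair is at distance more than $1$ from all other frequencies. Each component $J$ of $\R\setminus\Lambda_1$ satisfies $\int_J\rho\le2K$.

We take $R_0=1+\max|\mu_j|$ if $\Lambda$ is finite, and $R_0=1+\dist(0,\Lambda_1)$ otherwise.

\begin{prop}\label{scalar}
There is a function $q$, meromorphic and without zeros near $\overline{\C^+}$, whose poles counted with multiplicity are the frequencies, and such that:
\begin{itemize}
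\item[(i)] $1/q$ is bounded in $\C^+$, and $|q|+\Re q\ge c$ on $\R\setminus\Lambda$;
\item[(ii)] $\bar q/q$ coincides on $\R\setminus\Lambda$ with an inner function $\theta$, analytic across $\R$, with $|\theta'|\le C$ on $\R$;
\item[(iii)] $|q(iR_0)|\le C$ and $\liminf_{s\to\infty}|q(is)|/s=0$.
\end{itemize}
\end{prop}

If $\Lambda$ is infinite we may assume $\sup\Lambda=+\infty$, since $\overline{q(-\bar\zeta)}$ solves the problem for $-\Lambda$. We put $\kappa=10^{-5}$ and take $\eps>0$ small in terms of $K$. Constants written as $O(\cdot)$ do not depend on $\eps$. The function $q$ will be a product $p_1p_2h$, and the next two lemmas provide $p_1$ and $h$.

\begin{lem}\label{frac}
There are a measure $\varsigma$ and a function $D$ such that, with sums over $\Lambda_1$,
\[
\tfrac12\sum\delta_\lambda\le\varsigma\le2\sum\delta_\lambda+dx,\qquad D'=P_{2\eps}*\varsigma-\sum\delta_\lambda .
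\]
One has $|D|\le\frac12+2\kappa$ everywhere, and $|D|\le2\kappa$ at distance at least $\frac12$ from $\Lambda_1$. The function $p_1=\OO[D]$ satisfies
\[
|p_1(x)|\ge\frac c{\min(1,\dist(x,\Lambda_1))}\quad(x\in\R),\qquad\liminf_{s\to\infty}|p_1(is)|<\infty .
\]
\end{lem}

\begin{proof}
In this proof a gap is a component of $\R\setminus\Lambda_1$.

\textbf{The multiplicities.} Let $\varphi_\lambda$ be the continuous function equal to $1$ at $\lambda$ and to $0$ on the rest of $\Lambda_1$, affine on bounded gaps and constant on unbounded ones.

Call the part of $P_{2\eps}(\cdot-\lambda)$ outside $[\lambda-\sqrt\eps,\lambda+\sqrt\eps]$ its tail. On a gap $J$, all the tails together have mass $O(\sqrt\eps)$. Indeed, the endpoints of $J$ contribute $O(\sqrt\eps)$, and the other points contribute $O(\eps\int_J\rho)$. Since each $\varphi_\lambda$ is $1$-Lipschitz, the matrix $\big(\int\varphi_\lambda P_{2\eps}(\cdot-\lambda')\big)_{\lambda,\lambda'}$ equals $I+O(\sqrt\eps)$ on $\ell^\infty$. So there are numbers $m_\lambda=1+O(\sqrt\eps)$ such that
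\[
w=\sum m_\lambda P_{2\eps}(\cdot-\lambda)\quad\text{satisfies}\quad\int\varphi_\lambda w=1\quad\text{for all }\lambda\in\Lambda_1 .
\]
On a gap $(a,b)$ define
\[
D_0(x)=\int_a^x\varphi_bw-\int_x^b\varphi_aw,\qquad\text{with }\varphi_{\pm\infty}=0 .
\]
Then $D_0'=w-\sum\delta_\lambda$ and $|D_0|\le\frac12+O(\sqrt\eps)$. Also $D_0=O(\sqrt\eps)$ at distance at least $\sqrt\eps$ from $\Lambda_1$. On a bounded gap, $D_0$ is increasing and has mean zero. It is negative on a gap $(a,\infty)$ and positive on a gap $(-\infty,b)$.

\textbf{A one-sided estimate.} Put $U=U_{D_0}$. Let $\lambda\in\Lambda_1$ and $0<s\le s'$. The function
\[
k(t)=\frac{\sgn(\lambda-t)}{\max(s,|t-\lambda|)}\,\one_{|t-\lambda|<s'}
\]
is nondecreasing on every gap. Thus $\int D_0k\ge0$ on bounded gaps, by Chebyshev's integral inequality. On unbounded gaps $D_0k\ge0$. By \eqref{O2},
\begin{equation}\label{mono}
U(\lambda+is)\ge U(\lambda+is')-O(1).
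\end{equation}

Let $x\notin\Lambda_1$, let $\lambda$ be a nearest point of $\Lambda_1$, and put $d=|x-\lambda|$ and $R=\max(|x|,R_0)$. Then $d\le2R$ and $|\lambda|\le3R$. On $[x-d/2,x+d/2]$ the function $w$ varies by a bounded factor and has integral at most $2$, so $w=O(1/d)$ there. Using \eqref{O2}, \eqref{O1} and \eqref{mono}, we pass from $x$ to $x+id$, $\lambda+id$, $\lambda+2iR$ and $iR$ in turn. This gives
\begin{equation}\label{low}
U(x)\ge f(R)-O(1),\qquad f(R):=\int_{R_0}^R\frac{D_0(t)-D_0(-t)}t\,dt=U(iR)+O(1).
\end{equation}
For $R_0\le R\le R'$, the bounds on $D_0$ and \eqref{mono} give
\begin{equation}\label{slope}
-\frac\kappa2\Big(1+\log\frac{R'}R\Big)\le f(R')-f(R)\le O(1).
\end{equation}

\textbf{Correction at infinity.} We choose $\chi:\R\to[0,1]$, vanishing on $(-\infty,R_0]$, so that
\[
f_\chi(R)=f(R)+\kappa\int_{R_0}^R\chi(t)\frac{dt}t
\]
is bounded below by a constant and has finite lower limit at infinity. If $\Lambda$ is finite, then $D_0(t)=O(R_0/|t|)$ and we take $\chi=0$.

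Otherwise start from $a_1=R_0$. Given a zero $a_n$ of $f_\chi$, put $\chi(t)=\min(1,t/a_n-1)$ on $[a_n,a_n')$. Here $a_n'>2a_n$ is a point of $\Lambda_1$ so large that $f_\chi(a_n')>0$, which exists by \eqref{slope}. Then put $\chi=0$ from $a_n'$ up to the next zero $a_{n+1}$ of $f_\chi$, or for ever if there is none. Both requirements follow from \eqref{slope}.

Define $\varsigma=\sum m_\lambda\delta_\lambda+\kappa\,d\chi$ and $D=D_0+\kappa P_{2\eps}*\chi$. The stated properties of $\varsigma$ and $D$ hold. With $R=\max(|x|,R_0)$ we have $\chi(x+t)-\chi(x-t)\le O(t/R)$ for $0<t\le R/2$. So \eqref{O2} gives $U_\chi(x+2i\eps)\ge U_\chi(iR)-O(1)$. Together with \eqref{low}, this yields
\[
\log|p_1(x)|\ge f_\chi(R)-O(1)\ge-O(1),\qquad\log|p_1(iR)|=f_\chi(R)+O(1).
\]
Finally, $D+\one_{(\lambda,\infty)}$ is $C$-Lipschitz on $[\lambda-\frac34,\lambda+\frac34]$ for $\lambda\in\Lambda_1$. By \eqref{O2}, $|x-\lambda||p_1(x)|$ is therefore comparable to $|p_1(\lambda+\frac12)|$ when $|x-\lambda|\le\frac12$.
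\end{proof}

In the next lemma $\{\cdot\}$ denotes the fractional part.

\begin{lem}\label{avg}
Let $\Phi:\R\to\R$ be $C^1$ and increasing. For $0\le\alpha<1$ put
\[
e_\alpha=\tfrac12-\{\Phi+\alpha\},\qquad h_\alpha(\zeta)=\OO[e_\alpha](\zeta+i\eps),\qquad h=\int_0^1h_\alpha\,d\alpha .
\]
Then $h$ is holomorphic with $\Re h\ge\frac12$ in $\{s>-\eps\}$. Moreover $h(iR_0)=O(1)$, and $h(is)/s\to0$ as $s\to\infty$. If $\frac1{8\pi\eps}\le\Phi'\le\frac2\eps$ on $[\lambda-\eps,\lambda+\eps]$, then $|\arg h(\lambda)|\le\pi(\frac12-10\kappa)$.
\end{lem}

\begin{proof}
Each $h_\alpha$ has nonnegative real part in $\{s>-\eps\}$ and modulus $1$ at $i(R_0-\eps)$. So the $h_\alpha$ are locally uniformly bounded, and they have a common polynomial bound on $\overline{\C^+}$.

For every $t$ we have $\int_0^1e_\alpha(t)\,d\alpha=0$ and $\int_0^1\log\cos(\pi e_\alpha(t))\,d\alpha=-\log2$. Since $\log\cos$ is concave, two uses of Jensen's inequality give
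\[
\log\Re h\ge\int_0^1\big(\log|h_\alpha|+\log\cos(\pi P_{s+\eps}*e_\alpha)\big)d\alpha\ge-\log2 .
\]
By \eqref{O2}, for $s\ge R_0$,
\[
\log\frac{|h_\alpha(is)|}s\le O(1)-\int_{R_0}^s\{\Phi(t)+\alpha\}\frac{dt}t .
\]
Since $\{\Phi+\alpha\}+\{\Phi+\alpha'\}\ge\dist(\alpha-\alpha',\Z)$, this integral stays bounded for at most one $\alpha$. Dominated convergence gives $h(is)/s\to0$.

Under the last assumption, $\Phi([\lambda-\eps,\lambda+\eps])$ has length at least $1/(4\pi)$. Changing variables,
\[
\tfrac12-|P_\eps*e_\alpha(\lambda)|\ge\frac1{2\pi\eps}\int_{\lambda-\eps}^{\lambda+\eps}\dist(\Phi+\alpha,\Z)\,dt\ge\frac1{4(4\pi)^3}\ge10\kappa .
\]
So all the $h_\alpha(\lambda)$ lie in the stated sector, and their average does too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scalar}]
\textbf{One movable zero for each pair.} Put $\eta=\eps^2$ and $L=1/\kappa$. For $\tau\in[-L,L]^{\Lambda_2}$ define
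\[
p_2(\zeta)=\prod_{\lambda\in\Lambda_2}\Big(1+\frac{\eta(i-\tau_\lambda)}{\zeta-\lambda}\Big)\exp\Big(-\frac{\eta(i-\tau_\lambda)}{\zeta-\lambda+i}\Big).
\]
For $\zeta\in\overline{\C^+}$ with $|\zeta-\lambda|\ge1$, the factor indexed by $\lambda$ is $1+O(\eta|\zeta-\lambda|^{-2})$. Hence $|p_2|\ge c/\min(1,\dist(\cdot,\Lambda_2))$ on $\overline{\C^+}$, and $|p_2|\le C$ for $s\ge1$.

Put $v_2=-\pi^{-1}\arg p_2$ on $\R$, and $\Omega_\lambda(x)=\int_{-\infty}^xP_\eta(t-\lambda-\eta\tau_\lambda)\,dt$. Then
\begin{equation}\label{v2}
v_2=\Omega_\lambda-\one_{(\lambda,\infty)}+O(\eta)\ \text{ within distance $1$ of }\lambda\in\Lambda_2,\qquad v_2=O(\eta)\ \text{ elsewhere}.
\end{equation}
Off $\Lambda_2$ we have
\[
v_2'=\sum_{\lambda\in\Lambda_2}\Omega_\lambda'+P_\eps*\psi,\qquad\psi(x)=-\frac\eta\pi\sum_{\lambda\in\Lambda_2}\Im\frac{i-\tau_\lambda}{(x-\lambda+i-i\eps)^2}.
\]
Each point of $\Lambda_2$ is within $1$ of its partner in $\Lambda_1$, so $|\psi|\le\frac12P_\eps*\varsigma$ for small $\eps$. Therefore
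\[
\Phi(x)=\int_0^x(P_\eps*\varsigma+\psi)
\]
is strictly increasing and Lipschitz. It satisfies the last assumption of Lemma \ref{avg} at every $\lambda\in\Lambda_1$. Let $h$ be given by that lemma, and set
\[
q=p_1p_2h,\qquad v=-\pi^{-1}\arg q=D+v_2-\pi^{-1}\arg h\quad\text{on }\R\setminus\Lambda .
\]
For every $\tau$, the function $q$ has the required poles, $1/q$ is bounded in $\C^+$, and (iii) holds.

\textbf{The function $\bar q/q$ is inner.} Put $v_\alpha=D+v_2+P_\eps*e_\alpha$. It has integer jumps on $\Lambda$, and elsewhere
\[
v_\alpha'=\sum_{\lambda\in\Lambda_2}\Omega_\lambda'+\sum_{t:\ \Phi(t)+\alpha\in\Z}P_\eps(\cdot-t).
\]
So $\theta_\alpha=e^{2\pi iv_\alpha}$ is a Blaschke product, with zeros $\lambda+\eta\tau_\lambda+i\eta$ and $t+i\eps$. On $\R\setminus\Lambda$,
\[
e^{2\pi iv}=\frac{\bar q}q=\frac1h\int_0^1\theta_\alpha h_\alpha\,d\alpha=:\theta .
\]
The right side is holomorphic in $\C^+$, continuous up to $\R$ and polynomially bounded. By the Phragm\'en--Lindel\"of principle it is inner. Since $\Re h>0$ in $\{s>-\eps\}$, we have $|h'/h|\le1/\eps$ on $\R$. Hence $|v'|\le C$, which proves (ii). As $\theta$ vanishes at the points $\lambda+\eta\tau_\lambda+i\eta$, we also obtain
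\begin{equation}\label{incr}
v'\ge\sum_{\lambda\in\Lambda_2}\Omega_\lambda'\ge0\qquad\text{on }\R\setminus\Lambda .
\end{equation}

\textbf{Choice of $\tau$.} Consider a pair $\lambda_-\le\lambda$ and put $d=\lambda-\lambda_-$. On $[\lambda_--\frac12,\lambda+\frac12]$, the function
\[
u_\lambda=v-\one_{(-\infty,\lambda_-)}+\one_{(\lambda,\infty)}
\]
extends continuously. Write $u_\lambda=u_\lambda^0+\Omega_\lambda$. By \eqref{incr}, $u_\lambda^0$ is nondecreasing, and its derivative on $[\lambda_-,\lambda]$ is $O(1/\eps)$. Lemma \ref{frac} gives $|D(\lambda_-+0)+\frac12|\le2\kappa$ and $D(\lambda+0)\le D(\lambda+\frac12)\le2\kappa$. With Lemma \ref{avg} and \eqref{v2}, we get
\begin{equation}\label{u0}
-1+7\kappa\le u_\lambda^0(\lambda_-)\le-7\kappa,\qquad u_\lambda^0(\lambda)\le\tfrac12+3\kappa .
\end{equation}
Let $t_\lambda=\lambda-\min(d/2,\eta)$. If $\tau_\lambda=-L$, then $\Omega_\lambda(t_\lambda)\ge1-\kappa$, and so $u_\lambda(t_\lambda)>0$.

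Each number $u_\lambda(t_\lambda)$ is continuous in $\tau$ for the product topology. Indeed, when $\tau$ converges, $p_2$ and $\Phi$ converge locally uniformly. Then each $e_\alpha$ converges almost everywhere, and $h$ converges pointwise by dominated convergence. By the Schauder--Tychonoff theorem, the map sending $\tau_\lambda$ to the projection of $\tau_\lambda+u_\lambda(t_\lambda)$ on $[-L,L]$ has a fixed point. We fix such a $\tau$. For each pair,
\[
\text{either}\quad u_\lambda(t_\lambda)=0,\qquad\text{or}\quad u_\lambda(t_\lambda)>0\ \text{ and }\ \tau_\lambda=L .
\]

\textbf{Proof of the inequality in (i).} Near a pair we have $u_\lambda'\ge\Omega_\lambda'\ge c$. We claim that
\begin{equation}\label{pair}
-1+7\kappa\le u_\lambda(\lambda_-)\le-cd,\qquad cd\le u_\lambda(\lambda)\le\tfrac34 .
\end{equation}
The two lower bounds follow from \eqref{u0}, from $u_\lambda(t_\lambda)\ge0$ and from $\lambda-t_\lambda\ge\eta d$. If $u_\lambda(t_\lambda)=0$, the upper bounds follow from $t_\lambda-\lambda_-\ge d/2$ and $u_\lambda(\lambda)\le1/\pi+O(\eta/\eps)$. If $\tau_\lambda=L$, they follow from \eqref{u0}, because $\Omega_\lambda\le\kappa$ on $(-\infty,\lambda]$.

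At a frequency that belongs to no pair, Lemmas \ref{frac} and \ref{avg} give $|v(\lambda\pm0)|\le1-7\kappa$. Far out in an unbounded component of $\R\setminus\Lambda$ we have $|v|\le\frac12+3\kappa$.

Put $\Delta(x)=\max(|x-\lambda_-|,|x-\lambda|)$ if $x$ is within $\frac12$ of the interval $[\lambda_-,\lambda]$ of a pair, and $\Delta(x)=1$ otherwise. Since $v$ is nondecreasing between frequencies, the bounds just obtained and $u_\lambda'\ge c$ give $1-|v|\ge c\Delta$ on $\R\setminus\Lambda$. The lower bounds on $p_1$, $p_2$ and $h$ give $|q|\ge c\Delta^{-2}$. Therefore
\[
|q|+\Re q=2|q|\cos^2(\pi v/2)\ge2|q|(1-|v|)^2\ge c.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{disc}}

Sufficiency reduces to the cases of two and three dampers.

\begin{lem}\label{two}
Under {\rm(G$_2$)} and {\rm(E)}, some $B\in\mathfrak L(\C^2,D(A)')$ makes \eqref{sys} exponentially stable. If $\dim X<\infty$, it can be chosen so that
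\[
\sup_{x\in\R}\|(ix-A+BB^*)^{-1}\|\le C,\qquad\|B\|^2\le C(1+\|A\|),
\]
where $C$ depends only on $\gamma$ and $K$.
\end{lem}

\begin{proof}
Rescaling time, we may assume $\gamma=2$. Take $q$, $\theta$ and the constant $c$ of (i) from Proposition \ref{scalar}, and put
\[
g=c/q,\qquad a=(1+\theta-g)/2 .
\]
Both functions belong to $H^\infty(\C^+)$. On $\R\setminus\Lambda$ write $g=|g|e^{i\phi}$. Then $\theta=e^{2i\phi}$ and $a=e^{i\phi}(\cos\phi-|g|/2)$. By (i), $0<|g|\le1+\cos\phi$. Hence $|a|<1$ and $a=\theta\bar a$.

The function $\theta-a^2\in H^\infty$ has boundary values $\theta(1-|a|^2)$. Let $a_1$ be the square root of its outer factor, and write $\theta-a^2=a_1a_2$ with $a_2\in H^\infty$. On $\R$ we have $|a_1|^2=1-|a|^2$ and $a_2=\theta\bar a_1$. Thus
\[
\Theta=\begin{pmatrix}a&a_1\\-a_2&a\end{pmatrix}\quad\text{is inner},\qquad\det\Theta=\theta,\qquad\det(I-\Theta)=g .
\]
Since $\Theta^{-1}$ is locally bounded near $\R$, reflection continues $\Theta$ analytically across $\R$.

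The function $F=i(I+\Theta)(I-\Theta)^{-1}$ has nonnegative imaginary part in $\C^+$. It is analytic and Hermitian on $\R\setminus\Lambda$. Also $\|F\|\le C|q|$ in $\C^+$, so by (iii) its Herglotz representation has no linear term. The rank of a residue of $F$ equals the order of the pole of $\det(F+i)=-4/g$, which is the multiplicity of the frequency. So $F$ has the form \eqref{F} and is minimal. This defines $B$.

By \eqref{der}, $\|\Theta'\|\le\tr(-i\Theta^*\Theta')=|\theta'|\le C$ on $\R$. This gives \eqref{T}, and Lemma \ref{crit} applies.

If $\dim X<\infty$, write $F=F(\infty)+\sum b_jb_j^*/(\mu_j-\zeta)$. Since $\|F(iR_0)\|\le C$ and $R_0=1+\|A\|$, taking imaginary parts gives $\sum|b_j|^2\le CR_0$. It follows that $\|F(\infty)\|\le C$. The matrix $A-BB^*$ corresponds to $F-F(\infty)$, which therefore satisfies \eqref{T} with $T\le C$.
\end{proof}

\begin{lem}\label{three}
If $\dim X=\infty$ and {\rm(G$_3$)} and {\rm(E)} hold, then some $B\in\mathfrak L(\C^3,D(A)')$ makes \eqref{sys} exponentially stable.
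\end{lem}

\begin{proof}
Constants may now depend on $A$. After a translation and a reflection, we may assume $0\notin\Lambda$ and $\sup\Lambda=+\infty$. We move every third frequency, stabilize the new system with two dampers, and use a third input to move the frequencies back.

\textbf{Moving the frequencies.} The set $\Lambda_0=\{\mu_{3j}\}$ is separated. Fix a small $\delta>0$. We distinguish two cases.

\emph{Case I: $\sum_{\Lambda_0}1/|\lambda|=\infty$.} Put $l_\lambda=0$ for all $\lambda\in\Lambda_0$.

\emph{Case II: $\sum_{\Lambda_0}1/|\lambda|<\infty$.} Choose positive $a_n\in\Lambda_0$ with $a_{n+1}\ge100a_n$ and $\sum_{|\lambda|\ge a_n/100}1/|\lambda|\le1/n$. Let $\lambda^+$ be the successor of $\lambda$ in $\Lambda_0$. Put $l_\lambda=\frac\delta n\min(\lambda^+-\lambda,\lambda)$ if $\lambda\in[a_n,2a_n]$, and $l_\lambda=0$ otherwise. The sum of $l_\lambda/\lambda$ over $[a_n,2a_n]$ lies between $\delta/(2n)$ and $2\delta/n$.

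In both cases let $\lambda'=\lambda+d_\lambda\sgn\lambda$, where $d_\lambda\in[l_\lambda+\delta,l_\lambda+2\delta]$ is chosen so that $\dist(\lambda',\Lambda)\ge\delta/10$. The set $\Lambda_0'=\{0\}\cup\{\lambda'\}$ is separated and interlaces with $\Lambda_0$. Hence
\[
G(\zeta)=-\frac1\zeta\prod_{\lambda\in\Lambda_0}\frac{1-\zeta/\lambda}{1-\zeta/\lambda'}
\]
has positive imaginary part in $\C^+$. Denote its residue at $\lambda\in\Lambda_0'$ by $-w_\lambda<0$. The sum $\sum_{|\lambda|\le s}d_\lambda/|\lambda|$ tends to infinity and is at most $C+\frac12\log s$. So
\begin{equation}\label{G}
G(is)\to0,\qquad s|G(is)|\to\infty\qquad(s\to\infty).
\end{equation}

In Case I we have
\[
\log|\zeta G(\zeta)|\le\sum_{\lambda\in\Lambda_0}\frac{|\zeta|d_\lambda}{|\lambda||\lambda'-\zeta|}\le C\delta\log(2+|x|),\qquad\zeta=x+i,
\]
with $C$ independent of $\delta$. Since $w_\lambda\le\Im G(\lambda+i)$, a small $\delta$ gives
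\begin{equation}\label{wI}
w_\lambda\le C(1+|\lambda|)^{-1/2}.
\end{equation}

In Case II we claim that
\begin{equation}\label{wII}
\sum_{R\le|\lambda|\le2R}w_\lambda\le C\qquad\text{for all }R>0 .
\end{equation}
Let $R$ be large, with $a_n\le8R<a_{n+1}$. Consider the product of $(\zeta-\lambda)/(\zeta-\lambda')$ over $\lambda\in\Lambda_0\cap[R/4,8R]$. Its residues have one sign, and their sum is $\sum d_\lambda\le CR/n$. The quotient of $G$ by this product is bounded on $[R,2R]$ by $CR^{-1}\prod_{|\lambda|\le8R}(\lambda'/\lambda)\le Cn/R$. The negative half line is treated in the same way, and \eqref{wII} follows.

Let $\Lambda'$ be obtained from $\Lambda$ by replacing $\Lambda_0$ with $\Lambda_0'$. It satisfies (G$_2$). The counts of $\Lambda$ and $\Lambda'$ in a bounded interval differ by at most one, so by \eqref{cake} it also satisfies (E). Let $A'$ have frequencies $\Lambda'$. Lemma \ref{two} gives a stabilizing $B'$ with two inputs, with vectors $b_\lambda$ and function $F$.

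\textbf{Choosing signs.} For $\lambda\in\Lambda_0'$ let $\xi_\lambda=\pm\sqrt{w_\lambda}$, with independent symmetric signs. The $w_\lambda$ are bounded, so almost surely $\sum\xi_\lambda b_\lambda/\lambda$ converges on each open half line. By Abel summation,
\[
\Gamma(\zeta)=\sum_{\lambda\in\Lambda_0'}\frac{\xi_\lambda b_\lambda}{\lambda-\zeta}
\]
is then meromorphic, and $\Gamma(is)$ is bounded for $s\ge1$.

For $k\in\Z$ put $\zeta_k=k+i$, $Q_k=I+\Im F(\zeta_k)$ and $N_k=Q_k^{1/2}(F(\zeta_k)+i)^{-1}$. Since $Q_k$ is the imaginary part of $F(\zeta_k)+i$, we have $\|N_kQ_k^{1/2}\|\le1$. Therefore
\begin{equation}\label{N}
\|N_k\|\le1,\qquad\sum_{\lambda\in\Lambda_0'}\frac{|N_kb_\lambda|^2}{|\lambda-\zeta_k|^2}\le2 .
\end{equation}
We claim that almost surely
\begin{equation}\label{signs}
\sup_k|N_k\Gamma(\zeta_k)|<\infty .
\end{equation}
We use $\sum_{|\lambda|\le R}|b_\lambda|^2\le CR^2$ for $R\ge1$, and we take $|k|$ large.

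In Case I, the terms with $|\lambda|\le|k|^{1/2}$ contribute at most $C|k|^{-1/4}$ by the Cauchy--Schwarz inequality. By \eqref{wI} and \eqref{N}, the sum of the other terms has variance at most $C|k|^{-1/4}$. By Khintchine's inequality its tenth moment is summable in $k$, which gives \eqref{signs}.

In Case II, apply the Cauchy--Schwarz inequality and \eqref{wII} on dyadic blocks. The terms with $|\lambda|<|k|/2$ contribute at most $C$. So do those with $|k|/2\le|\lambda|\le2|k|$, by \eqref{N}. For $|\lambda|>2|k|$, replacing $1/(\lambda-\zeta_k)$ by $1/\lambda$ costs at most $C$ and leaves the tail of a convergent series. This proves \eqref{signs}. We fix signs with all these properties.

\textbf{Adding a third input.} Let $\xi\in D(A')'$ have coordinates $\xi_\lambda$ on $\Lambda_0'$ and $0$ elsewhere. The input operator $(B',\xi)$ has the function
\[
\tilde F=\begin{pmatrix}F&\Gamma\\\Gamma^\#&G\end{pmatrix},\qquad\Gamma^\#(\zeta)=\Gamma(\bar\zeta)^*,
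\]
which is of the form \eqref{F}. We check that it satisfies \eqref{T}. Let $x\in\R\setminus\Lambda'$, $u=(u_1,t)\in\C^2\times\C$ and $k=\lfloor x\rfloor$. Put
\begin{gather*}
z=(ix-A')^{-1}(B'u_1+t\xi),\\
u_2=-t(F(\zeta_k)+i)^{-1}\Gamma(\zeta_k),\qquad z_2=(i\zeta_k-A')^{-1}(B'u_2+t\xi).
\end{gather*}
We have $|u_2|^2+\|(i\zeta_k-A')^{-1}B'u_2\|^2=|t|^2|N_k\Gamma(\zeta_k)|^2$. Also $\|(i\zeta_k-A')^{-1}\xi\|\le C$, because the $w_\lambda$ are bounded and $\Lambda_0'$ is separated. So $|u_2|+\|z_2\|\le C|t|$.

By \eqref{out}, the first two outputs of $z_2$ form the vector $u_2$. Moreover
\[
(ix-A')(z-z_2)=i(\zeta_k-x)z_2+B'(u_1-u_2).
\]
Estimate \eqref{hautus} for $(A',B')$ now gives $\|z\|\le C(|u|+|\tilde F(x)u|)$. Since $\|z\|^2=\langle\tilde F'(x)u,u\rangle$, this is \eqref{T}.

\textbf{Moving the frequencies back.} Define
\[
\hat F=\begin{pmatrix}F-\Gamma\Gamma^\#/G&\Gamma/G\\\Gamma^\#/G&-1/G\end{pmatrix}.
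\]
If $\tilde F$ maps $u=(u_1,t)$ to $(y_1,y_2)$, then $\hat F$ maps $\hat u=(u_1,y_2)$ to $(y_1,-t)$. Hence
\[
\Im\langle\hat F\hat u,\hat u\rangle=\Im\langle\tilde Fu,u\rangle,\qquad|\hat u|^2+|\hat F\hat u|^2=|u|^2+|\tilde Fu|^2 .
\]
So $\Im\hat F\ge0$ in $\C^+$. Dividing the first identity by $s$ and letting $s\to0$ shows that $\hat F$ satisfies \eqref{T}. By \eqref{G} and the bound on $\Gamma(is)$, we have $\hat F(is)=o(s)$, so $\hat F$ has no linear term.

The singularities of $\hat F$ on $\Lambda_0'$ are removable. At a point of $\Lambda_0$, the simple zero of $G$ adds a rank one matrix, with nonzero last diagonal entry, to the residue of $F$. So the poles of $\hat F$ are the frequencies of $A$, with residues of the right rank. Thus $\hat F$ is a minimal function of the form \eqref{F} for $A$, and Lemma \ref{crit} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
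Necessity, for every $r\ge1$, is Lemma \ref{nec}.

Let $r\ge2$ and assume (G$_r$) and (E). Divide the residue classes of the index $j$ modulo $r$ into groups of two, with one group of three if $r$ is odd. The frequencies in a group of $l$ classes satisfy (G$_l$) with the same $\gamma$. An interval that avoids them contains fewer than $r$ frequencies of $A$, so they satisfy (E) with constant $rK$. Apply Lemma \ref{two} or Lemma \ref{three} on the corresponding spectral subspaces and take the direct sum. This uses $r$ dampers.

The failure of sufficiency for $r=1$ is shown in Theorem \ref{ex} below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
(a) Let $S$ be the contraction $z^k\mapsto z^{k+1}$. By \eqref{ddecay}, $\Delta t\sum_k\|S^k\|\le M_1$, where $M_1$ depends only on $M_0$ and $\nu$. The matrix
\[
\mathcal A=\frac2{\Delta t}(S-I)(S+I)^{-1}
\]
is dissipative. Also $\rank(\mathcal A-A)\le r$, because $S$ differs from the conservative midpoint step by a matrix of rank at most $r$. For real $x$,
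\[
ix-\mathcal A=\Big[\Big(\frac2{\Delta t}+ix\Big)-\Big(\frac2{\Delta t}-ix\Big)S\Big](S+I)^{-1},
\]
so a Neumann series gives $\|(ix-\mathcal A)^{-1}\|\le M_1$. The first step in the proof of Lemma \ref{nec}, with $z\in\ker(\mathcal A-A)$, gives (G$_r$) with $\gamma=2/M_1$.

Write $\mathcal A=A'-B'B'^*$ with $A'$ skew-adjoint. Both $A'-A$ and $B'$ have rank at most $2r$. By the min--max principle, the numbers of frequencies of $A$ and $A'$ in any interval differ by at most $2r$. Let $\beta=1/M_1$, and let $J$ be a bounded interval containing no frequency of $A$. Applying \eqref{count} to $(A',B')$ and then using \eqref{cake}, we obtain
\begin{equation}\label{rank}
\sum_j\omega_J(\mu_j)\le2r+6r+4r=12r .
\end{equation}
This gives (E) uniformly.

(b) Split the frequencies as in the previous proof. Since $r$ is even, only Lemma \ref{two} is needed. It gives $B$ of rank at most $r$ such that $\mathcal A=A-BB^*$ has uniformly bounded resolvent on $i\R$, and $\Delta t\|\mathcal A\|\le C$.

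By \eqref{wei}, the matrix $\Pi=\int_0^\infty e^{t\mathcal A^*}e^{t\mathcal A}dt$ is uniformly bounded. It satisfies $\mathcal A^*\Pi+\Pi\mathcal A=-I$. Put $\mathcal L^k=\langle(I+\Pi)z^k,z^k\rangle$ and $\bar z^k=(z^k+z^{k+1})/2$. When $V=0$ we have $z^k=(I-\frac{\Delta t}2\mathcal A)\bar z^k$, and therefore
\[
\mathcal L^{k+1}-\mathcal L^k\le-\Delta t\|\bar z^k\|^2\le-c\,\Delta t\,\mathcal L^k .
\]
As $\mathcal L^k$ is uniformly comparable to $\|z^k\|^2$, this proves \eqref{ddecay}.
\end{proof}

\begin{rem}
The necessary conditions apply to real and to second order systems, by complexification. The stabilizing operators, however, are constructed mode by mode. We do not claim that they are real, localized in space, or that they act on velocities only. We do not characterize the case $r=1$. For odd $r$, Theorem \ref{disc}(b) only provides $r+1$ dampers.
\end{rem}

\section{Applications}

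\subsection{The wave equation}\label{string}

Consider the string with a pointwise damper, which is the first example in \cite{BH}:
\[
u_{tt}-u_{xx}+u_t(\tfrac12,t)\,\delta_{1/2}=0\quad\text{on }(0,1),\qquad u(0,t)=u_x(1,t)=0 .
\]
It is exponentially stable and satisfies (H). Its frequencies are $\pi(j+\frac12)$, $j\in\Z$. Fix $\delta>0$, and let $A_{\Delta t}$ be the restriction of $A$ to the modes with $|\mu_j|\le\delta/\Delta t$. On this filtered space the conservative midpoint scheme is uniformly observable for small $\Delta t$ \cite{EZZ}.

\begin{teo}
If the scheme \eqref{scheme} for the filtered string satisfies \eqref{ddecay}, then for small $\Delta t$
\[
\rank B+\rank V\ge c\log(1/\Delta t),
\]
where $c>0$ depends only on $M_0$ and $\nu$. In particular, filtering without numerical viscosity does not give uniform decay, whatever bounded number of dampers is used.
\end{teo}

\begin{proof}
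The proof of \eqref{rank} allows $r$ to depend on $\Delta t$. Let $J$ increase to the half line beyond the largest frequency. The frequency at distance $\pi l$ from $J$ contributes at least $c/l$ to the left side. The number of frequencies is of order $\delta/\Delta t$.
\end{proof}

So, for unbounded feedbacks, uniform observability of a filtered scheme does not imply uniform decay, even when the continuous system satisfies (H).

\subsection{The Euler--Bernoulli beam}

The beam $u_{tt}+u_{xxxx}=0$ on $(0,1)$, with $u=u_{xx}=0$ at $0$ and $u_x=u_{xxx}=0$ at $1$, has frequencies $\pm\pi^2(j+\frac12)^2$, $j\ge0$. They satisfy $\sup_j\sum_{l\ne j}|\mu_l-\mu_j|^{-1}<\infty$. Hence (G$_2$) and (E) hold uniformly for all filtered systems, and Theorem \ref{disc}(b) gives the following contrast with the string.

\begin{teo}
For the beam on the complexified energy space, filtered at $|\mu_j|\le\delta/\Delta t$, there are operators $B$ of rank at most two such that \eqref{scheme} with $V=0$ satisfies \eqref{ddecay}.
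\end{teo}

\subsection{The Schr\"odinger equation}

Suppose that the frequencies are bounded below. Applying (E) to the half line below them gives:

\begin{teo}
If the frequencies are bounded below and finitely many dampers make \eqref{sys} exponentially stable, then $\sum_j(1+|\mu_j|)^{-1}<\infty$.
\end{teo}

The harmonic oscillator $A=i(-\partial_x^2+x^2)$ on $L^2(\R)$ has frequencies $2j+1$, $j\ge0$. Therefore $m(A)=1$ and $d(A)=\infty$. For one damper this is Baranov's example \cite{Ru}.

\subsection{A system with one sensor and two dampers}\label{one}

\begin{teo}\label{ex}
Let $A$ have the simple frequencies
\[
\Lambda=\{1,2,3,\dots\}\cup\{-2^k,\ -2^k-1:\ k\ge1\}.
\]
Then {\rm(G$_1$)} and {\rm(E)} hold, and $d(A)=2$. No stabilizing $B$ with finitely many inputs satisfies {\rm(H)}.
\end{teo}

\begin{proof}
Condition (G$_1$) is clear, and it makes $\rho$ bounded. The only long gaps are $J=(-2^{k+1},-2^k-1)$. The four adjacent frequencies contribute at most $4\pi$ to $\int_J\rho$. The others contribute $O(2^{-k})$ to $\rho$ on $J$. So (E) holds, and $d(A)\le2$ by Lemma \ref{two}.

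Suppose that $B$ is stabilizing, and that either $r=1$ or (H) holds. Letting $x\to\lambda$ in \eqref{T} gives $|b_\lambda|^2\ge1/T$ for all $\lambda\in\Lambda$. We claim that there are points $x_k\in(-2^k-1,-2^k)$ with
\begin{equation}\label{bad}
\sup_k|\tr F(x_k+i)|<\infty,\qquad\sup_{\lambda<0}|b_\lambda|<\infty .
\end{equation}
Under (H), the imaginary part of \eqref{F} shows that the $b_\lambda$ are bounded. Then $F$ is bounded on $\R+i$, and \eqref{bad} follows.

If $r=1$, let $x_k$ be the zero of $F$ in $(-2^k-1,-2^k)$. By \eqref{T}, $F'(x_k)\le T$. This gives $|b_\lambda|^2\le T$ at both endpoints. It also gives $|F(x_k+i)|=|F(x_k+i)-F(x_k)|\le F'(x_k)\le T$. So \eqref{bad} holds again.

On the other hand,
\[
\Re\tr F(x_k+i)=\tr F_0+\sum_{\lambda\in\Lambda}|b_\lambda|^2\Big(\frac{\lambda-x_k}{1+(\lambda-x_k)^2}-\frac\lambda{1+\lambda^2}\Big).
\]
The negative frequencies contribute a bounded amount. The terms with $\lambda\ge1$ are all negative, and their sum is at most $-ck$ because $|b_\lambda|^2\ge1/T$. This contradicts \eqref{bad}.
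\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 361--386.
\bibitem{BH} M. Balegh and Z. Hajjej, Uniformly exponentially stable approximations for a class of damped systems with unbounded feedbacks, arXiv:1306.3798.
\bibitem{BIW} H. T. Banks, K. Ito and C. Wang, Exponentially stable approximations of weakly damped wave equations, in \emph{Estimation and Control of Distributed Parameter Systems}, Birkh\"auser, 1991, 1--33.
\bibitem{dB} L. de Branges, \emph{Hilbert Spaces of Entire Functions}, Prentice-Hall, 1968.
\bibitem{CW} R. F. Curtain and G. Weiss, Exponential stabilization of well-posed systems by colocated feedback, \emph{SIAM J. Control Optim.} 45 (2006), 273--297.
\bibitem{DH} R. G. Douglas and J. W. Helton, Inner dilations of analytic matrix functions and Darlington synthesis, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 61--67.
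\bibitem{EZZ} S. Ervedoza, C. Zheng and E. Zuazua, On the observability of time-discrete conservative linear systems, \emph{J. Funct. Anal.} 254 (2008), 3037--3078.
\bibitem{EZ} S. Ervedoza and E. Zuazua, Uniformly exponentially stable approximations for a class of damped systems, \emph{J. Math. Pures Appl.} 91 (2009), 20--48.
\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{Gi} J. S. Gibson, A note on stabilization of infinite dimensional linear oscillators by compact linear feedback, \emph{SIAM J. Control Optim.} 18 (1980), 311--316.
\bibitem{GL} B.-Z. Guo and Y.-H. Luo, Controllability and stability of a second-order hyperbolic system with collocated sensor/actuator, \emph{Systems Control Lett.} 46 (2002), 45--65.
\bibitem{JZ} B. Jacob and H. Zwart, Exact observability of diagonal systems with a finite-dimensional output operator, \emph{Systems Control Lett.} 43 (2001), 101--109.
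\bibitem{LM} Yu. Lyubarskii and E. Malinnikova, On approximation of subharmonic functions, \emph{J. Anal. Math.} 83 (2001), 121--149.
\bibitem{MP} N. Makarov and A. Poltoratski, Meromorphic inner functions, Toeplitz kernels and the uncertainty principle, in \emph{Perspectives in Analysis}, Springer, 2005, 185--252.
\bibitem{Ru} R. Rupam, Uniform boundedness of the derivatives of meromorphic inner functions on the real line, arXiv:1309.6728.
\bibitem{NF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.
\bibitem{We} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, \emph{Sci. China Math.} 64 (2021), 507--518; arXiv:1811.11904.
\end{thebibliography}

\end{document}
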